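# Mean Response-Time of a Sliding-Window Soft-Cascade on Every Image

Claude

*Autonomous unpublished manuscript*

**Keywords:** Soft-Cascade, Object Detection, Sliding Window, Worst-Case Analysis, Pattern Matching.

**Abstract:** A soft-cascade that is fast on its training set can be very slow on a particular image. This paper uses the overlap between sliding windows to obtain a guarantee for all images. We consider a weighted vote of $L$ unit-cost weak classifiers, each reading one cell of a feature map over a finite alphabet. A near-detection is a window whose score is at least the threshold minus a fixed margin. We turn every such vote into one fixed soft-cascade that adds no false positive and loses at most a fraction $\delta$ of the positives. It spends at most $2L$ evaluations on each near-detection. On every image, the rest of its mean response-time is bounded in terms of $\delta$, the alphabet, the margin, and the largest number $M$ of near-detections that can mutually overlap. For evenly spread weights and a fixed alphabet and margin, this bound is $O(\log M+\log(1/\delta))$, and both terms are necessary. For exact templates without short periods, we obtain a constant mean response-time with no margin and no loss.

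## 1 INTRODUCTION

Sliding-window detectors owe their speed to early rejection (Viola and Jones, 2004). A soft-cascade compares the partial score of a window with a threshold after each weak classifier (Bourdev and Brandt, 2005; Zhang and Viola, 2008). Barbosa-Anda et al. (2016), motivated by real-time applications, choose these thresholds by integer programming to minimize the mean response-time at a prescribed true-positive rate (TPR). They assume that the training set represents the windows met later.

Related methods also rely on a distribution. WaldBoost (Šochman and Matas, 2005) and the ordering method of Wang et al. (2021) are fitted to data. Barnea and Silverman (1972) and Kalman and Moscovich (2026) evaluate in a random order, independent of the input. A real-time system, however, runs one fixed cascade and must meet its deadline on each frame. Inputs can even be designed to defeat early exits (Hong et al., 2021).

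We therefore ask whether a fixed cascade can be fast on *every* image. An individual negative window can be made slow by letting it imitate a positive on the first levels. But neighboring windows share their cells, so an image cannot choose their responses independently. We show that a suitably built cascade turns this constraint into a bound on the mean over the windows.

The closest worst-case results come from pattern matching, where work is shared between windows. Fast convolution computes all scores in logarithmic time per window for a fixed alphabet (Fischer and Paterson, 1974). Hamming distances in strings can be approximated in linear time by a Monte Carlo algorithm (Chan et al., 2020). Exact matching takes linear time (Knuth et al., 1977; Amir et al., 1994). Nearest in spirit is deterministic sampling (Vishkin, 1991), which tests logarithmically many fixed cells per window and then eliminates candidates using their neighbors. A cascade has neither communication between windows nor run-time randomness. To our knowledge, no bound independent of the window size was known in that setting, even for general aperiodic strings.

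This work makes three contributions, all for unit-cost weak classifiers that read a single cell. (1) Over a finite alphabet, it constructs a cascade whose mean response-time on every image, near-detections apart, depends on how well the detector localizes rather than on its size. (2) It proves lower bounds that match each term of this bound for equal weights. (3) It proves that naive exact matching, with a suitable fixed order of comparisons, takes linear worst-case time for every template without short periods, in any fixed dimension.

Section 2 fixes the notation. Section 3 states the main theorem and proves the lower bounds. Section 4 builds the cascade and section 5 bounds its response time. Section 6 treats exact templates, and section 7 concludes.

## 2 WEIGHTED VOTES AND SOFT-CASCADE

An *image* is a map $I:\mathbb Z^2\to\Sigma$, where $|\Sigma|=\sigma\ge2$. A symbol may be, for instance, a quantized vector of local features. A *square of side $r$* is a translate of $\{0,\dots,r-1\}^2$. The window at position $x$ is $x+W$, where $W=\{0,\dots,m-1\}^2$.

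Weak classifier $l\in\{1,\dots,L\}$ has an offset $p_l\in W$, an arbitrary function $\varphi_l:\Sigma\to\{0,1\}$ and a weight $\alpha_l>0$, with $\sum_l\alpha_l=1$. Put

$$h_l(x)=\varphi_l(I(x+p_l)),\qquad S(x)=\sum_l\alpha_lh_l(x).$$

The *strong classifier* accepts $x$ when $S(x)\ge\theta$, where $0<\theta\le1$. We write $\alpha(p)$ for the total weight at offset $p$, and $\alpha(\Pi)$ for the total weight in a set $\Pi$ of offsets.

A *soft-cascade* is a list of these weak classifiers, repetitions allowed, with a positive weight and a threshold at each level. It rejects a window as soon as the cumulative score is below the current threshold. Let $\tau(x)$ be the number of levels evaluated on $x$.

We use the following inequality (McDiarmid, 1989). If $\Psi$ is a function of independent variables, and changing the $i$-th variable changes $\Psi$ by at most $c_i$, then

$$\Pr(\Psi-\mathbb E\Psi\ge y)\le\exp\Big(-2y^2\Big/\sum_ic_i^2\Big). \tag{1}$$

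In particular, the mean of $t$ independent variables in $[0,1]$ deviates from its expectation by $\varepsilon$, in a given direction, with probability at most $e^{-2\varepsilon^2t}$. Also, a centered variable $Y$ confined to an interval of length 2 satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/2}$ (Hoeffding, 1963).

## 3 MEAN RESPONSE TIME ON EVERY IMAGE

### 3.1 Problem Statement

The cascade is run at all positions of a rectangle $\Omega$ whose sides are at least $m$. Its *mean response-time* is $\bar\tau=|\Omega|^{-1}\sum_{x\in\Omega}\tau(x)$.

Fix a margin $0<\gamma<\theta$. A window is a *near-detection* if $S(x)\ge\theta-\gamma$, and *ordinary* otherwise. Three quantities enter the bound:

- $\rho$ is the fraction of near-detections in $\Omega$.
- $M$ is the largest number of near-detections whose positions lie in one square of side $m$, over all images. Thus $M\le m^2$ and $\rho\le4M/m^2$.
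- $\kappa=m^2\sum_p\alpha(p)^2\ge1$ measures how uneven the weights are. It equals 1 when all cells carry the same weight.

The positives are described by any probability distribution $\mathbf J$ on window contents accepted by the strong classifier, such as a training set.

**Theorem 3.1.** *For every vote as in section 2, every $\gamma$, every $\mathbf J$ and every $0<\delta\le1/2$, there is a soft-cascade with at most $2L$ levels such that:*

*i) it accepts only windows accepted by the strong classifier;*

*ii) it rejects at most a fraction $\delta$ of $\mathbf J$;*

*iii) for every image and every $\Omega$,*

$$\bar\tau\le C\Big(\log\frac1\delta+\min\{\kappa,M\}\log(2M)\Big)+2L\rho, \tag{2}$$

*where $C$ is polynomial in $\sigma$ and $1/\gamma$. The same statement holds with $\log(2m)$ in place of $\min\{\kappa,M\}\log(2M)$.*

The proof occupies sections 4 and 5. The cascade is drawn at random once, without using $\mathbf J$, and has all three properties with probability at least $1/2$. Any upper bound on $M$ can be used in place of $M$.

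When $L\le m^2$, the last term of (2) is at most $8M$. If $M$, $\sigma$ and $1/\gamma$ are also bounded, the whole mean response-time is therefore $O(\log(1/\delta))$ on every image.

**Example.** Let $P\in\{0,1\}^W$, with $m$ a multiple of 10. The *template vote* of $P$ has one weak classifier per cell, which tests $I(x+p)=P(p)$. The weights are equal, $\theta=9/10$ and $\gamma=1/20$.

For almost all $P$, as $m$ grows, $M\le64$. Indeed, take $0<\|v\|_\infty<m/8$. A random $P$ overlaps its shift by $v$ in more than $0.76L$ cells, and the disagreements are independent fair bits. With probability tending to 1, there are more than $0.3L$ disagreements for every such $v$. Two near-detections, each with at most $0.15L$ mismatches, then cannot be at offset $v$.

Theorem 3.1 thus gives $\bar\tau=O(\log(1/\delta))$ for these templates. Choosing thresholds alone does not achieve this. If the cells with $P(p)=1$ come first, every window of the all-ones image has the highest possible score for about $L/2$ levels. It survives them under any thresholds that keep a positive.

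### 3.2 Lower Bounds

**Theorem 3.2.** *Consider a template vote and $\delta<1/2$. Let $\mathbf J$ put mass $1/2$ on $P$ and spread the rest uniformly over the contents at Hamming distance $L/10$ from $P$. Take any deterministic procedure, even an adaptive one, that reads one cell of the window per step, is the same at all positions, and satisfies i) and ii) of Theorem 3.1.*

*a) If $P$ is all ones and $m\ge512$, then $M=m^2$, and some image with $\rho=0$ has $\bar\tau\ge\frac18\lfloor\log_{16}(m/32)\rfloor$.*

*b) For every $P$, each window takes at least $\min\{L/20,\log_{20}(1/(2\delta))\}$ steps.*

*Proof.* By i), the procedure must read at least $0.9L$ cells before accepting.

a) We use the pigeonhole argument that shows why abelian Cayley expanders need logarithmic degree (see Alon and Roichman, 1994). The procedure accepts $P$. Let $y_1,\dots,y_t$ be the horizontal offsets of the first $t=\lfloor\log_{16}(m/32)\rfloor$ cells that it reads on $P$. In this proof, $\|\cdot\|$ is the distance to the nearest integer.

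There are more than $16^t$ multiples of $8/m$ in $[0,1/2]$. By pigeonhole, two of them differ by some $\xi\in[8/m,1/2]$ with $\|\xi y_i\|\le1/16$ for all $i$. Set $I(z)=1$ exactly when $\|\xi z_1+\omega\|\le1/8$. A window with $\|\xi x_1+\omega\|\le1/16$ reads ones at all $t$ cells, so it takes at least $t$ steps. For some $\omega$, these windows form at least $1/8$ of $\Omega$.

On the other hand, $I(z)\le(1+\cos2\pi(\xi z_1+\omega))/(1+1/\sqrt2)$. Over $m$ consecutive values of $z_1$, the cosines sum to at most $1/(2\xi)\le m/16$. Every score is therefore below $2/3$, and $\rho=0$.

b) A procedure that halts after reading $t\le L/20$ cells must reject. A positive shows the same values on these cells with probability at least $\frac12\,20^{-t}$. Hence $\delta\ge\frac12\,20^{-t}$. $\square$

## 4 CASCADE CONSTRUCTION

Sampling a vote according to its weights is a classical device (Schapire et al., 1998). Here we sample from a few small patches of the window, which grow along the cascade. The samples of nearby windows then fall in the same parts of the image.

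Set

$$\varepsilon=\gamma/7,\qquad K=\lceil M/\varepsilon\rceil,\qquad k=\min\{K,\lceil4\sigma\kappa/\varepsilon^2\rceil\}.$$

### 4.1 Random Patches

A *random patch of side $\ell<m$* is a square $\Pi$ of side $\ell$, chosen with probability $\alpha(\Pi)/\ell^2$. It may extend beyond $W$. These probabilities sum to 1, since each offset lies in $\ell^2$ such squares. For $\ell\ge m$, the patch is $W$ itself. In both cases,

$$S_\Pi(x)=\frac1{\alpha(\Pi)}\sum_{l:\,p_l\in\Pi}\alpha_lh_l(x)$$

lies in $[0,1]$ and has expectation $S(x)$.

An *$(a,\ell)$-sub-vote* $\bar S$ is the average of $S_\Pi$ over $a$ independent patches of side $\ell$. A window is *high* for it if $\bar S(x)\ge\theta-3\varepsilon$. The next lemma shows that a sub-vote inherits the localization of the whole vote.

**Lemma 4.1.** *Let $r\le\varepsilon\ell/3$. Except with probability $r^{2k}e^{-2\varepsilon^2a}$, in every image, every square of side $r$ contains the positions of fewer than $K$ ordinary high windows.*

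*Proof.* If $\ell\ge m$, then $\bar S=S$ and no ordinary window is high. Suppose $\ell<m$. By translation, it suffices to treat one square $R$ of side $r$. For a probability measure $\nu$ on $R$, define

$$F(\nu)=\max_I\ \mathbb E_{x\sim\nu}S(x)=\sum_z\max_{c\in\Sigma}\sum_l\alpha_l\,\nu(z-p_l)\,\varphi_l(c). \tag{3}$$

Define $F_\Pi(\nu)\in[0,1]$ in the same way from $S_\Pi$.

Restricting the inner sum of (3) to $p_l\in\Pi$ cannot increase it. The restricted sum vanishes unless $\Pi$ meets $z-R$, which happens for at most $(\ell+r)^2$ patches. Therefore

$$\mathbb EF_\Pi(\nu)\le(1+r/\ell)^2F(\nu)\le F(\nu)+\varepsilon .$$

There are $r^{2k}$ tuples of $k$ points of $R$. By (1), outside an event of the stated probability, the empirical measure $\nu$ of every such tuple satisfies

$$\frac1a\sum_\Pi F_\Pi(\nu)\le F(\nu)+2\varepsilon .$$

Suppose that some image has a set $X\subseteq R$ of $K$ high windows. Every $k$-tuple from $X$ then has $F(\nu)\ge\theta-5\varepsilon$. We claim that the uniform measure $\nu_X$ on $X$ satisfies $F(\nu_X)\ge\theta-6\varepsilon$.

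This is immediate if $k=K$. Otherwise, draw the $k$ points independently from $X$, as in the sampling method of Croot and Sisask (2010). For fixed $z$ and $c$, the inner sum of (3) is an unbiased estimate of its value at $\nu_X$. Its variance is at most $v_z/k$, where $v_z=\mathbb E_{x\sim\nu_X}\alpha(z-x)^2$. At most $4m^2$ of the $v_z$ are nonzero, and they sum to $\kappa/m^2$. By Cauchy–Schwarz,

$$\mathbb EF(\nu)-F(\nu_X)\le\sum_z\sqrt{\sigma v_z/k}\le2\sqrt{\sigma\kappa/k}\le\varepsilon,$$

which proves the claim.

In any image, however, at most $M$ members of $X$ are near-detections. Thus $F(\nu_X)<\theta-\gamma+M/K\le\theta-6\varepsilon$, a contradiction. $\square$

### 4.2 Blocks and Stages

Take a sub-vote with $a$ patches and a multiple $t$ of $a$. A *block of size $t$* draws $t/a$ weak classifiers from each patch $\Pi$, independently and with probabilities $\alpha_l/\alpha(\Pi)$. The draws from one patch form a *piece*.

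A window *passes* the block if its mean response over the $t$ draws is at least $\theta-2\varepsilon$. It *fools* the block if it passes without being high. In that case its mean response exceeds $\bar S(x)$ by more than $\varepsilon$.

Let $C_0$ be a large absolute constant. Define $u_1$, $u_{j+1}$ and $a_0$ as the least powers of two with

$$u_1\ge\Big(\frac{C_0\sigma K\log(2/\delta)}{\varepsilon}\Big)^4,\qquad u_{j+1}\ge u_j^{4/3},\qquad a_0\ge\frac{40}{\varepsilon^2}\Big(k\log u_1+\log\frac1\delta\Big).$$

Then $u_{j+1}\le u_j^{1.4}$ and $a_0\le u_1$. All numerical inequalities below hold once $C_0$ is large enough.

There is one block for each power of two $t$ with $a_0\le t\le L/2$. The blocks are run in increasing order of size and are grouped in stages:

- Stage 0 has the sizes $t<u_1^{60}$. These blocks are called *wide* and share one $(a_0,u_1^{32})$-sub-vote.
- Stage $j\ge1$ starts with a *narrow* block of size $u_j^{60}$, drawn from a $(u_j,u_j^{29})$-sub-vote. It continues with *wide* blocks of sizes $u_j^{60}<t<u_{j+1}^{60}$, which share one $(u_j,u_{j+1}^{32})$-sub-vote.

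The sub-votes are independent, and so are all draws given the patches. A window *survives* a block if it passes that block and all earlier ones. Windows that survive all blocks are submitted to the strong classifier.

This procedure is a soft-cascade with at most $2L$ levels. To see this, give the levels of each block a common weight larger than the total weight of all earlier blocks. Responses are binary, so passing the block is equivalent to a threshold on the cumulative score at its last level. The other levels get threshold 0. Scale these weights and thresholds so that the weights sum to less than $\min_l\alpha_l$. Finally, append each weak classifier with the unused part of its weight $\alpha_l$, and end with threshold $\theta$. The final score is $S(x)$, which gives property i).

### 4.3 Detection Performance and Separation

**Proposition 4.2.** *Except with probability $O(1/u_1)$, property ii) holds and every image satisfies the following.*

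*a) For $j\ge0$, each square of side $u_{j+1}^{31}$ contains fewer than $K$ ordinary windows that are high for the wide sub-vote of stage $j$.*

*b) For $j\ge1$, each square of side $u_j^{28}$ contains fewer than $K$ ordinary windows that pass the narrow block of stage $j$.*

*Proof.* A fixed positive is rejected only if some sub-vote falls $\varepsilon$ below $S$, or some block falls $\varepsilon$ below its sub-vote. Each power of two $t\ge a_0$ occurs at most once as a block size and at most three times as a number of patches. By (1), the rejection probability is at most $4\sum_te^{-2\varepsilon^2t}\le8\delta/u_1$. Markov's inequality gives ii), except with probability $8/u_1$.

Statement a) is Lemma 4.1. Its failure probability is at most $1/u_1$ for $j=0$ and at most $1/u_j$ for $j\ge1$.

For b), the narrow patches cover at most $u_j^{59}$ cells. The probability that some content of these cells fools the narrow block is at most $\sigma^{u_j^{59}}\exp(-2\varepsilon^2u_j^{60})\le1/u_j$. Otherwise every passing window is high, and Lemma 4.1 applies with failure probability at most $1/u_j$. $\square$

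## 5 RESPONSE TIME ANALYSIS

### 5.1 Reduction to Fooling Windows

We may assume that the image is periodic. Indeed, the cells read from $\Omega$ lie in a rectangle of area $4|\Omega|$, which we repeat over the plane. The mean over $\Omega$ of a nonnegative function of the window is then at most four times its mean over a period. The *density* of a set of windows is its frequency in a period.

For a wide block of size $t$, let $e_t$ be the density of ordinary windows that survive it and fool it. Let $D_0$ be the sum of $te_t$ over stage 0, and $D_1$ the same sum over the wide blocks of all later stages.

A window that survives a block of size $t$ pays at most $4t$ for the next block or for the strong classifier. Each narrow block follows a wide block of half its size. Hence

$$\tau(x)\le2a_0+12\sum_{t\text{ wide}}t\cdot\mathbf 1[x\text{ survives block }t].$$

This also holds when there is no block, since then $L<2a_0$.

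A survivor of a wide block either is high or fools the block. By Proposition 4.2a, the ordinary high windows of stage $j$ have density at most $K/u_{j+1}^{62}$. The block sizes of that stage sum to less than $u_{j+1}^{60}$, and $\sum_jK/u_{j+1}^2\le1$. Charging $2L$ to each near-detection, we obtain

$$\bar\tau\le2L\rho+2a_0+48(1+D_0+D_1). \tag{4}$$

From now on, the patches are fixed and probabilities refer to the draws. For a piece $\pi$ with $s_\pi$ draws, define the centered array

$$\mu_\pi(p,c)=\sum_{\text{draws }l\text{ of }\pi}\Big(\mathbf 1[p_l=p]\varphi_l(c)-\mathbb E\,\mathbf 1[p_l=p]\varphi_l(c)\Big),$$

and its translate $\mu_{\pi,x}(z,c)=\mu_\pi(z-x,c)$. Identify $I$ with the array $\mathbf 1[I(z)=c]$. If $\Pi$ is the patch of $\pi$, then $\langle I,\mu_{\pi,x}\rangle$ is the total response of the piece minus $s_\pi S_\Pi(x)$. In particular, it is at most $s_\pi$. If $x$ fools a block of size $t$, then

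$$\sum_{\pi\text{ in the block}}\langle I,\mu_{\pi,x}\rangle>\varepsilon t. \tag{5}$$

### 5.2 The First Stage

**Proposition 5.1.** *With probability at least $9/10$, every periodic image has $D_0=O(\sigma a_0/\varepsilon^2)$.*

*Proof.* We bound a random trigonometric polynomial, in the manner of Salem and Zygmund (1954). Let $\mu_t$ be the sum of the $\mu_\pi$ over the block of size $t$, and put

$$\hat\mu_t(\xi)=\sum_p\mu_t(p,\cdot)\,e^{\mathrm i\xi\cdot p}\in\mathbb C^\Sigma .$$

The squared norms of the Fourier coefficients of the periodic array $I$ sum to 1. By (5), Markov's inequality and Parseval's identity,

$$D_0\le\varepsilon^{-2}\sup_\xi\sum_t\|\hat\mu_t(\xi)\|^2/t. \tag{6}$$

For $q=1,\dots,a_0$, let $V_q(\xi)$ be the contribution of the $q$-th patch to the vector $(\hat\mu_t(\xi)/\sqrt t)_t$, with offsets measured from the corner of that patch. The sum in (6) equals $\|\sum_q\zeta_qV_q(\xi)\|^2$ for some complex numbers $\zeta_q$ of modulus 1. Splitting them into real and imaginary parts and using convexity,

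$$\Big\|\sum_q\zeta_qV_q(\xi)\Big\|\le2\max_{\pm}\Big\|\sum_q\pm V_q(\xi)\Big\|.$$

Fix the signs and $\xi$, and let $V=\sum_q\pm V_q(\xi)$. Each block supplies $2\sigma$ real coordinates of $V$. Each such coordinate $Y$ is $t^{-1/2}$ times a sum of $t$ independent centered variables with ranges of length at most 2. Thus $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/2}$, and integrating over a Gaussian $\lambda$ of variance $1/2$ gives $\mathbb Ee^{Y^2/4}\le\sqrt2$.

There are at most $60\log_2u_1$ blocks. Jensen's inequality within each block and independence between blocks give

$$\mathbb E\exp\big(\|V\|^2/(8\sigma)\big)\le u_1^{30}.$$

Take a union bound over the $2^{a_0}$ sign choices and a grid of mesh $u_1^{-92}$ for $\xi$. With probability at least $9/10$, all these choices have $\|V\|^2=O(\sigma(a_0+\log u_1))=O(\sigma a_0)$. Offsets within a patch are below $u_1^{32}$ and $t<u_1^{60}$, so rounding $\xi$ to the grid changes $\|V\|$ by $O(\sqrt\sigma)$. $\square$

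### 5.3 The Later Stages

The number of later blocks grows with $L$, so bounding each $te_t$ by a constant would not suffice. We show instead that the arrays with which the image must correlate are almost orthogonal, however the fooling windows are placed.

For $j\ge1$, let $\Lambda_j=u_{j+1}^{33}$. The *$j$-tiles* are the squares of side $\Lambda_j$ with corners in $\Lambda_j\mathbb Z^2$. These tilings are nested.

A *placement* in a $j$-tile is a pair $(\pi,x)$, where $\pi$ is a piece of a wide block of stage $j$ whose patch, translated by $x$, lies in the tile. For a set $X$ of placements, let $X_\pi=\{x:(\pi,x)\in X\}$. Call $X$ *admissible* if each $X_\pi$ has at most $K$ points in every square of side $u_j^{28}$. Its *load* and its array are

$$\Delta(X)=\sum_{(\pi,x)\in X}s_\pi,\qquad g_X=\sum_{(\pi,x)\in X}\mu_{\pi,x}.$$

Admissibility does not depend on the draws. By translation, a statement about all admissible sets in one $j$-tile holds in every $j$-tile.

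Write $u=u_j$. The wide blocks of the stage have at most $u^2$ pieces, and $u^{33}\le\Lambda_j\le u^{47}$. A tile therefore has at most $u^{96}$ placements. Moreover,

$$s_\pi\ge u^{59},\qquad |X|\le u^2K(\Lambda_j/u^{28})^2\le u^{41},\qquad \Lambda_{j-2}\le u^{28}\ \ (j\ge3). \tag{7}$$

**Lemma 5.2.** *Let $\Psi$ be a function of arrays on a $j$-tile that is $A$-Lipschitz for the $\ell_1$ norm and does not depend on the draws of stage $j$. Except with probability $e^{-u}$, every admissible $X$ satisfies*

$$\Psi(g_X)\le\mathbb E\Psi(g_X)+Au^{-4}\Delta(X),$$

*where the expectation is over the draws of stage $j$.*

*Proof.* Changing one draw of $\pi$ changes $\Psi(g_X)$ by at most $2\sigma A|X_\pi|$. By (7), the squares of these bounds sum to at most $4\sigma^2A^2u^{41}\Delta(X)$. By (1), a given nonempty $X$ fails with probability at most

$$\exp\big(-\Delta(X)/(2\sigma^2u^{49})\big)\le\exp(-u^9|X|).$$

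The sum over nonempty $X$ is at most $(1+e^{-u^9})^{u^{96}}-1\le e^{-u}$. $\square$

Let $f_X$ be the array $g_X$ with each entry clipped to $[-u,u]$.

**Lemma 5.3.** *Except with probability $e^{-u}$, every admissible $X$ of stage $j$ satisfies*

$$\|f_X\|_2^2\le2\sigma\Delta(X),\qquad\|g_X-f_X\|_1\le2\sigma\Delta(X)/u.$$

*Proof.* Let $\Psi(g)$ be the sum of $\min\{y^2,u|y|\}$ over the entries $y$ of $g$. This function is $2u$-Lipschitz, and $\Psi(g_X)$ bounds both $\|f_X\|_2^2$ and $u\|g_X-f_X\|_1$.

The entry $g_X(z,c)$ is the centered sum, over all draws, of the independent binary variables $\mathbf 1[z-p_l\in X_\pi]\varphi_l(c)$. Bounding each variance by the mean and summing over $z$ and $c$ gives $\mathbb E\Psi(g_X)\le\sigma\Delta(X)$. Now apply Lemma 5.2. $\square$

Let $B$ be a tile of the last stage, and let $n=|B|$. A *configuration* chooses an admissible set $X$ in every $j$-tile of $B$, for every stage $j\ge1$. Let $g_j$, $f_j$ and $\Delta_j$ be the sums of $g_X$, $f_X$ and $\Delta(X)$ over the $j$-tiles.

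The next lemma is the main step. The array $f_i$ carries very little information per cell, and this prevents it from correlating with all the later stages together.

**Lemma 5.4.** *Except with probability $O(1/u_1)$, every configuration and every stage $i\ge1$ satisfy*

$$\sum_{j=i+2,\,i+4,\dots}\Big(\langle f_i,g_j\rangle-\frac{\Delta_j}{u_i}\Big)\le\frac n{u_i}.$$

*Proof.* Fix $i$, and put $A=u_i$ and $\lambda=A^{-4}$. Let $\mathcal F$ be the set of arrays $f_X$, for $X$ admissible in an $i$-tile. By (7), $\log|\mathcal F|\le A^{42}$. A *field* on a union of $i$-tiles is an array whose restriction to each of them is a translate of a member of $\mathcal F$. Its entries lie in $[-A,A]$.

For $j=i,i+2,\dots$ and a field $f$ on a $j$-tile, define $H_i(f)=0$ and

$$H_j(f)=\sum_{B'}H_{j-2}(f|_{B'})+\max_X\Big(\langle f,g_X\rangle-\frac{\Delta(X)}A\Big).$$

Here $B'$ ranges over the $(j-2)$-tiles inside the $j$-tile, and $X$ over the admissible sets of stage $j$. Let $Z_j=\sum_fe^{\lambda H_j(f)}$, so that $Z_i=|\mathcal F|$. Writing $N_j=(\Lambda_j/\Lambda_{j-2})^2$, we claim that, except with probability $e^{-u_j}$,

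$$Z_j\le2Z_{j-2}^{N_j}. \tag{8}$$

Condition on the stages before $j$. Let $Q$ be the law of a random field whose restrictions to the tiles $B'$ are independent, each with probabilities $e^{\lambda H_{j-2}}/Z_{j-2}$. Put

$$\Psi(g)=\lambda^{-1}\log\mathbb E_{f\sim Q}\,e^{\lambda\langle f,g\rangle}.$$

Bounding the exponential of the maximum by a sum gives

$$Z_j/Z_{j-2}^{N_j}\le\sum_X\exp\big(\lambda\Psi(g_X)-\lambda\Delta(X)/A\big). \tag{9}$$

The function $\Psi$ is $A$-Lipschitz and does not depend on the draws of stage $j$. Since $Q$ is a product measure, $\Psi$ is a sum of one term for each $B'$.

To bound $\mathbb E\Psi(g_X)$, fix $X$, a tile $B'$ and a field $f$ on $B'$. The inner product of $f$ and $g_X$ over $B'$ is a sum of independent terms $Y-\mathbb EY$, one for each draw. For a draw $l$ of the piece $\pi$,

$$Y=\sum_{x\in X_\pi:\ x+p_l\in B'}\ \sum_cf(x+p_l,c)\,\varphi_l(c).$$

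Let $b$ be the number of positions $x$ in this sum. Admissibility and $\Lambda_{j-2}\le u_j^{28}$ give $b\le K$. Also $|Y|\le\sigma Ab$, so $\lambda|Y-\mathbb EY|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\lambda^2\,\mathbb EY^2\le\lambda^2\sigma^2A^2K\,\mathbb Eb .$$

This bound does not depend on $f$, and $\mathbb Eb$ sums to $\Delta(X)$ over all draws and all tiles $B'$. Applying Jensen's inequality on each $B'$ therefore gives

$$\mathbb E\Psi(g_X)\le\lambda\sigma^2A^2K\,\Delta(X)\le\Delta(X)/(3A).$$

By Lemma 5.2, except with probability $e^{-u_j}$, we have $\Psi(g_X)\le2\Delta(X)/(3A)$ for all admissible $X$. The right side of (9) is then at most

$$\sum_Xe^{-\lambda\Delta(X)/(3A)}\le\big(1+e^{-u_j^{53}}\big)^{u_j^{96}}\le2 .$$

This proves (8). Its total failure probability over all $i<j$ is at most $\sum_jje^{-u_j}=O(1/u_1)$.

Iterating (8) and using $\Lambda_i^2\ge A^{66}$, we get

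$$\frac{\log Z_j}{\Lambda_j^2}\le\frac{A^{42}}{\Lambda_i^2}+\sum_{j'>i}\frac1{\Lambda_{j'}^2}\le A^{-5}.$$

Hence every field satisfies $H_j(f)\le\lambda^{-1}\log Z_j\le\Lambda_j^2/A$. Apply this to $f_i$ on each tile of the last stage with the parity of $i$, and sum over the tiles of $B$. $\square$

**Proposition 5.5.** *If the conclusions of Proposition 4.2 and Lemmas 5.3 and 5.4 hold, then every periodic image has $D_1\le512\sigma/\varepsilon^3$.*

*Proof.* Call a pair $(\pi,x)$ *bad* if $\langle I,\mu_{\pi,x}\rangle\ge\varepsilon s_\pi/2$. We first bound the load of any configuration made of bad placements.

Keep only the stages of one parity, and let $\Delta=\sum_j\Delta_j$ over these stages. Expand the square below, writing $\langle f_i,f_j\rangle=\langle f_i,g_j\rangle+\langle f_i,f_j-g_j\rangle$ for $i<j$. Lemmas 5.3 and 5.4 give

$$\Big\|\sum_jf_j\Big\|_2^2\le2\sigma\Delta+2(n+\Delta)\sum_i\frac1{u_i}+4\sigma\sum_j\Delta_j\sum_{i<j}\frac{u_i}{u_j}\le3\sigma\Delta+n .$$

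The last step uses $\sum_i1/u_i\le2/u_1$ and $\sum_{i<j}u_i\le2u_j^{3/4}$.

On $B$, the array $I$ has Euclidean norm $\sqrt n$. Since all placements are bad,

$$\frac{\varepsilon\Delta}2\le\Big\langle I,\sum_jg_j\Big\rangle\le\sqrt{n(3\sigma\Delta+n)}+\frac{2\sigma\Delta}{u_1}.$$

The last term is at most $\varepsilon\Delta/4$. Either $\Delta\le n$, or $\varepsilon^2\Delta^2/16\le4\sigma n\Delta$. In both cases $\Delta\le64\sigma n/\varepsilon^2$. The two parities together have load at most $128\sigma n/\varepsilon^2$.

Now select every bad pair $(\pi,x)$ such that $x$ is ordinary, survives the block of $\pi$, and fools it. By (5) and $\langle I,\mu_{\pi,x}\rangle\le s_\pi$, each window counted in $e_t$ supplies selected pairs of load at least $\varepsilon t/2$. By Proposition 4.2b, the selected pairs that are placements in tiles of $B$ form a configuration.

A wide patch of stage $j$ has side at most $\Lambda_j/u_{j+1}$. Each piece therefore has at least $n/2$ placements in the $j$-tiles of $B$. If the image is translated uniformly at random over its period, the expected load of the configuration is at least $\varepsilon nD_1/4$. Comparing with the upper bound proves the claim. $\square$

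### 5.4 Proof of Theorem 3.1

The events above hold together with probability at least $9/10-O(1/u_1)\ge1/2$. None of them depends on the image. Properties i) and ii) were proved in section 4. By (4) and Propositions 5.1 and 5.5,

$$\bar\tau\le2L\rho+O\Big(\frac{\sigma}{\varepsilon^4}\Big(k\log u_1+\log\frac1\delta\Big)\Big).$$

We have $k=O(\sigma\varepsilon^{-2}\min\{\kappa,M\})$ and $\log u_1=O(\log(\sigma M/\varepsilon)+\log\log(4/\delta))$. Also $k\log\log(4/\delta)\le k\log k+\log(4/\delta)$, with $k\le K$. This gives (2).

For the variant with $\log(2m)$, require in addition that $u_1\ge m$, and set $k=1$. Every patch is then $W$, so Lemma 4.1 holds trivially, and the rest of the proof is unchanged. As $M\le m^2$, we have $\log u_1=O(\log(\sigma m/(\varepsilon\delta)))$. $\square$

## 6 EXACT TEMPLATES

For exact matching, neither a margin nor a loss of TPR is needed. In this section the alphabet is arbitrary, the dimension is any $d\ge1$, $W=\{0,\dots,m-1\}^d$, and $\|\cdot\|$ is the maximum norm. The scanned box again has sides at least $m$. The cascade compares each window with a template $P:W\to\Sigma$ in a fixed order and rejects at the first mismatch.

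For $v\ne0$, let $W_v=W\cap(W-v)$. Following Vishkin (1985), a *witness* of $v$ is a cell $z\in W_v$ with $P(z)\ne P(z+v)$. A nonzero vector without a witness is a *period*. Let $q\le m$ be the smallest norm of a period.

**Theorem 6.1.** *Every template has a comparison order for which $\bar\tau\le C_d(m/q)^d$ on every image, where $C_d$ depends only on $d$.*

In particular, $\bar\tau=O(1)$ when $q$ is a constant fraction of $m$. For $d=1$ the bound is optimal for every template, up to the constant. Indeed, the $q$-periodic extension of $P$ has an occurrence every $q$ positions, and each occurrence costs $m$.

*Proof.* Implicit constants depend only on $d$. If $q<16$, any order works. As in section 5.1, we may assume that the image is periodic.

*Scales.* For $0<\|v\|<q$, let $R(v)$ be the largest side of a cube in $W_v$ containing no witness of $v$, or 0 if there is no such cube. Put $r_0=1$. For $j\ge1$ with $2^j<q$, let

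$$R_j=\max\big\{1,\ \max_{0<\|v\|\le2^j}R(v)\big\},$$

and let $r_j$ be the least power of two that is at least $16^jR_j$.

A *scale* is a power of two $r\le q/16$. It belongs to *stage $j$* if $r_j\le r<r_{j+1}$. The number $r_{j+1}$ is defined whenever $r_j\le q/16$, since then $2^{j+1}<q$.

For stage $j$, let $v_j$ maximize $R(v)$ over $0<\|v\|\le2^{j+1}$. Call a scale $r$ of this stage a *hole scale* if $r\le R(v_j)$. As $r_{j+1}\le2\cdot16^{j+1}\max\{1,R(v_j)\}$, the stage has only $O(j+1)$ other scales.

Suppose that the stage has a hole scale. Slide a largest witness-free cube inside the box $W_{v_j}$, by unit steps, until it is about to cover a witness $z_j$ of $v_j$. For each hole scale $r$, this gives a cube $G_r\subseteq[-r,r]^d$ of side $r$ such that $z_j+G_r$ lies in $W_{v_j}$ and contains no witness of $v_j$.

*Anchors.* Let $A_0=\emptyset$. For $j\ge1$, let $A_j$ be a central cube of $W$ of side $2^{j+3}R_j\le8^{1-j}r_j$. Fix a scale $r$ of stage $j$. Every shift $w$ with $\|w\|\le r$ satisfies $A_j+w\subseteq W$. Call such a shift *visible* if $P(z+w)\ne P(z)$ for at least $2^j$ cells $z\in A_j$, and *hidden* otherwise.

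For $j\ge1$, hidden shifts are more than $2^j$ apart. Suppose instead that $w$ and $w+v$ are hidden, with $0<\|v\|\le2^j$. Then

$$P(z)=P(z+v+w)=P(z+v)$$

holds on $A_j\cap(A_j-v)$ with fewer than $2^{j+1}$ exceptions. But this box contains $2^{j+1}$ disjoint cubes of side $R_j+1$, and each contains a witness of $v$. This is a contradiction. There are therefore $O(2^{-j}r^d)$ hidden shifts, a bound that is trivial for $j=0$.

There is a set $H_r$ of $O(j2^{-j}r^d)$ cells that contains, for every visible $w$, a cell $z+w$ with $z\in A_j$ and $P(z+w)\ne P(z)$. To obtain it, select each cell of $A_j+[-r,r]^d$ independently with probability $j2^{-j}$. A visible shift is missed with probability at most $e^{-j}$. Add one cell for each missed shift. For $j=0$, no shift is visible and $H_r$ is empty.

*The order.* The block of scale $r$ consists of:

- the cells of $A_j$ and $H_r$;
- for each hidden $w\ne0$, the cells $z$ and $z+w$, where $z$ is one witness of $w$;
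- if $r$ is a hole scale, the cells $z_j$ and $z_j+v_j$, together with $z_j+w$ and $z_j+w+v_j$ for each hidden $w\in G_r$.

Its size is $O((j+1)2^{-j}r^d)$. Compare the blocks by increasing scale, skipping repeated cells, and then compare the remaining cells of $W$.

*Survivors.* Let $U_j$ be the set of positions that survive the first block of stage $j$. Suppose that $x$ survives the block of scale $r$ of that stage, and that $x+w\in U_j$ with $0<\|w\|\le r$. Three conclusions follow.

First, $w$ is hidden. Otherwise, for some $z\in A_j$ with $z+w\in H_r$, the two windows would require different symbols at $x+z+w$.

Second, $x+w$ does not survive the block of scale $r$. Otherwise the witness of $w$ would give the same contradiction. Survivors of this block are thus more than $r$ apart, and their density $n_r$ satisfies $r^dn_r\le1$.

Third, if $r$ is a hole scale, then $w\notin G_r$. Otherwise window $x$ has verified that the symbols at $x+w+z_j$ and $x+w+z_j+v_j$ are equal. Window $x+w$ has verified that they differ, because $r_j$ is also a hole scale. Since $0\notin G_r$, the cube $x+G_r$ is disjoint from $U_j$.

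*Packing the holes.* We use the standard packing argument for porous sets. At a hole scale, at least $(r/2)^d$ cells of $x+G_r$ are at distance at least $r/4$ from its complement. Since $x\in U_j$, their distance from $U_j$ lies between $r/4$ and $r$. A given cell can therefore arise in this way at no more than three scales of the stage. At each scale it arises from $O(1)$ survivors, because they are more than $r$ apart.

It follows that $r^dn_r$ sums to $O(1)$ over the hole scales of stage $j$. Adding the other scales gives

$$\sum_{r\text{ in stage }j}r^dn_r=O(j+1).$$

The first block has size $O(1)$. The block following scale $r$ of stage $j$ has size $O((j+1)2^{-j}r^d)$. The last scale exceeds $q/32$, so its survivors have density at most $(32/q)^d$, and each pays at most $m^d$ further comparisons. Altogether,

$$\bar\tau=O\Big(1+\sum_{j\ge0}(j+1)^22^{-j}+(m/q)^d\Big)=O\big((m/q)^d\big).\qquad\square$$

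## 7 CONCLUSION

For votes of unit-cost, single-cell weak classifiers over a finite alphabet, the speed of a sliding-window soft-cascade can be guaranteed without any model of the background. Near-detections apart, the mean response-time on every image is controlled by the miss rate $\delta$ and the overlap number $M$, once the alphabet and margin are fixed. For evenly spread weights the dependence on both is logarithmic, and each logarithm is necessary. Exact templates without short periods admit a lossless cascade with constant mean response-time.

These results are theoretical. The constants are large, the time to compute the feature map is not counted, and no experiment is reported. Two questions remain open: whether the factor $\min\{\kappa,M\}$ in (2) can be removed, and what can be guaranteed when a weak classifier combines distant cells.
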